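# Paying Annotators of Unknown Cost: Ironing and the Sample Complexity of Contracts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A company that buys preference labels inspects $n$ of them and pays on the result. When the annotator's cost of effort is known, Liu et al. (2025a) show that linear contracts lose $\Theta(1/n)$ relative to perfect monitoring, which is optimal, while binary contracts lose $\Theta(1/\sqrt{n\log n})$. We ask what happens when the cost is private. Under smoothness and interiority assumptions, we show that only two optimal rates occur, whatever the distribution of costs. The loss is $\Theta(1/n)$ if the noiseless screening problem needs no ironing, and $\Theta(n^{-2/3})$ otherwise. The second case includes every finite population with at least two types, and in it the ranking of simple contracts is reversed. Menus of linear contracts do not converge at all. Menus of monotone contracts lose $\Theta(1/\sqrt{n\log n})$, so binary contracts are rate-optimal among them. Reaching $n^{-2/3}$ requires paying less for scores that are too high. We determine the exact leading constants for both general and monotone contracts in this case.

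## 1 Introduction

Preference data for aligning language models come from people whose diligence cannot be observed. A company can repeat some questions, or have an expert answer them, and tie pay to the number of agreements. Liu, Wang, Ma and Li (2025a) measure the cost of this noisy evidence by the gap between the company's payoff with $n$ inspections and its payoff under perfect monitoring. They find that paying linearly in the agreement rate is rate-optimal, and that a pass/fail bonus is not.

Heterogeneity among annotators motivates their monitoring scheme, but their contracts are tuned to one annotator whose cost is known. In a real pool, careful reading is cheap for some people and expensive for others. This raises the following question.

> *How many inspections, and which contracts, does a company need when it does not know whom it is paying?*

We keep their monitoring model and let the company offer a menu of contracts. The benchmark is the optimal menu when quality is observed perfectly, so the gap still measures the cost of monitoring noise alone.

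Noise now has a second effect besides exposing annotators to risk. An annotator can take a contract meant for someone else and also choose a slightly different quality. To stop this, expected pay must be sharply curved around the intended quality, and curvature requires much more risk than slope does.

Section 3 identifies one number, $\Lambda\ge0$, that prices these double deviations. It vanishes exactly when the benchmark needs no ironing, in which case we call the population *regular*. Section 4 proves the last two columns of the following table.

| Contracts | Known cost (Liu et al.) | Private cost, regular | Private cost, irregular |
|---|---|---|---|
| General | $1/n$ | $1/n$ | $n^{-2/3}$, exact constant |
| Monotone | $1/n$ | $1/n$ | $1/\sqrt{n\log n}$, exact constant |
| Binary | $1/\sqrt{n\log n}$ | $1/\sqrt{n\log n}$ | $1/\sqrt{n\log n}$ |
| Linear | $1/n$ | not determined here | bounded away from $0$ |

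The cost distribution may be discrete, continuous or singular. None produces an optimal rate strictly between $1/n$ and $n^{-2/3}$.

### 1.1 Related literature

**Monitoring with many samples.** Frick et al. (2023) study convergence to the first best with finitely many actions, where binary contracts attain the optimal exponential rate. The closest work to ours is Liu et al. (2025a), which treats continuous effort. Liu et al. (2025b) extend its analysis of binary contracts to other signals. These rates concern an agent whose cost is known. We borrow from these papers the comparison of the risk premium with a variance, and the placement of a bonus threshold $\sqrt{\log n}$ standard deviations below the target. Our bound on curvature is a version of the second-order information inequality of Bhattacharyya (1946).

**Screening with noisy observation.** Ironing and its multiplier are classical (Mussa and Rosen, 1978; Myerson, 1981; Guesnerie and Laffont, 1984). For a *risk-neutral* agent, noise is often free. Menus of linear contracts implement convex tariffs (Laffont and Tirole, 1986), and quadratic schemes implement more general ones (Picard, 1987; Caillaud et al., 1992). Our quadratic contract comes from this literature, and our negative result for linear contracts is a counterpart of its convexity requirement.

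With risk aversion, noise is costly. Castro-Pires et al. (2024) give conditions under which the two incentive problems can be solved separately. Guruganesh et al. (2020) and Alonso Alvarez et al. (2026) compare menus with single contracts. To our knowledge, the rate $n^{-2/3}$, its equivalence with ironing, and the exact cost of monotone pay are new.

## 2 Problem Setup

An annotator chooses a quality $\eta\in[0,1]$. The company observes independent agreement indicators $A_1,\dots,A_n$ with mean $p(\eta)=(1+c\eta)/2$. The coefficient $c\in(0,1]$ describes the monitoring method, which may be expert-based or use self-consistency. Write $S=\sum_iA_i$. The Fisher information of one inspection is
$$\mathcal I(\eta)=\frac{c^2}{1-c^2\eta^2}.$$

An annotator of type $\theta$ who is paid $w\in[\underline w,\bar w]$ has utility $G(w)-\theta E(\eta)$ and outside option $U_0$. The company receives $\mu(\eta)-w$. The type is private. Its distribution $\pi$ is any probability measure on $T=[\underline\theta,\bar\theta]$ whose support contains both endpoints, where $0<\underline\theta<\bar\theta$.

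**Assumption 2.1.**

- $G$ is $C^2$ with $G'>0>G''$, and $\underline u:=G(\underline w)<U_0<\bar u:=G(\bar w)$.
- $E$ is $C^2$ with $E(0)=0$, $E'(0)\ge0$ and $E''>0$.
- $\mu$ is continuous, and on $(0,1)$ it is $C^2$ with $\mu'>0\ge\mu''$.

We measure pay in utility and quality in effort $x=E(\eta)$. Put $h=G^{-1}$ and $\nu=\mu\circ E^{-1}$. Then $h$ is strictly convex and $\nu$ is strictly concave.

### 2.1 Menus and the benchmark

A *contract* is a map $u:\{0,\dots,n\}\to[\underline u,\bar u]$, which pays the wage $h(u(S))$. By sufficiency and Jensen's inequality, the optimal value over general contracts is not raised by using more than $S$ or by randomizing wages. Write $g_u(\eta)=\mathbb E_\eta u(S)$. A contract is *monotone* if $u$ is nondecreasing, *binary* if it takes at most two values, and *linear* if the wage is affine in $S$.

A *menu* assigns a contract $u_\theta$ and a quality $\eta_\theta$ to each type, measurably. It is feasible if
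$$g_{u_\tau}(\eta_\tau)-\tau E(\eta_\tau)\ \ge\ \max\{U_0,\ g_{u_\theta}(\eta)-\tau E(\eta)\}\qquad\text{for all }\tau,\theta\in T,\ \eta\in[0,1].\tag{1}$$
Including types outside the support costs nothing, since they can be given their favorite item in the closure of the menu. Let $\mathcal C_n$ be the supremum over feasible menus of
$$\int\big[\mu(\eta_\theta)-\mathbb E_{\eta_\theta}h(u_\theta(S))\big]\,d\pi.$$
Define $\mathcal C_n^{\rm mon}$, $\mathcal C_n^{\rm bin}$ and $\mathcal C_n^{\rm lin}$ by restricting all contracts to the corresponding class.

With perfect monitoring, the company chooses $(v,x):T\to[\underline u,\bar u]\times[0,E(1)]$ to solve
$$\mathcal C=\max\int[\nu(x)-h(v)]\,d\pi\quad\text{s.t.}\quad v(\tau)-\tau x(\tau)\ge\max\{U_0,\ v(\theta)-\tau x(\theta)\}\ \text{ for all }\tau,\theta.\tag{2}$$
Feasible $v$ and $x$ are nonincreasing, so a maximizer exists by Helly's selection theorem. As in the known-cost analysis, we assume that it is interior.

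**Assumption 2.2.** Problem (2) has a solution $(v^*,x^*)$ with $v^*(\theta)<\bar u$ and $\eta^*(\theta):=E^{-1}(x^*(\theta))\in(0,1)$ for all $\theta\in T$.

Both assumptions are in force throughout, and this solution is fixed.

## 3 Screening Heterogeneous Annotators: Regular and Irregular Populations

Under noise, the constraints in (2) must hold with some slack. This section computes the price of slack.

For a pair $y=(v,x)$ of real functions on $T$, define the rent and the slack
$$W_y(\theta)=v(\theta)-\theta x(\theta),\qquad D_y(\tau,\theta)=W_y(\tau)-[v(\theta)-\tau x(\theta)].$$
By the standard characterization of incentive compatibility, $D_y\ge0$ holds if and only if $x$ is nonincreasing and
$$W_y(\theta)=W_y(\bar\theta)+\int_\theta^{\bar\theta}x(t)\,dt.\tag{3}$$
In that case $D_y(\tau,\theta)=\int_\theta^\tau(x(\theta)-x(t))\,dt$.

Let $\mathcal K$ be the cone of pairs with $D_y\ge0$ and $W_y(\bar\theta)\ge0$. Its members are bounded. Moving the benchmark in the direction $y$ has marginal cost
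$$L(y)=\int[h'(v^*)\,v-\nu'(x^*)\,x]\,d\pi.$$
One such direction offers extra effort at the price $t$, which the types $\theta\le t$ accept. Its marginal cost, and the integral of that cost, are
$$\lambda(t)=\int_{[\underline\theta,t]}\big[t\,h'(v^*(\theta))-\nu'(x^*(\theta))\big]\,d\pi(\theta),\qquad\Lambda=\int_T\lambda(t)\,dt.$$
The function $\lambda$ is the ironing multiplier, that is, the shadow price of the requirement that $x$ be nonincreasing. It does not depend on $n$ or on the monitoring method.

**Definition 3.1.** The population is *regular* if $\Lambda=0$ and *irregular* if $\Lambda>0$.

**Proposition 3.2.** *We have $\lambda\ge0$, and the following hold.*

*(a) The population is regular if and only if $(v^*,x^*)$ stays optimal when the constraints $D\ge0$ in (2) are relaxed to the envelope formula (3).*

*(b) If the support of $\pi$ is not all of $T$, the population is irregular.*

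*(c) Suppose $\pi$ has a continuous positive density $f$ and distribution function $F$. If $f$ is nonincreasing, the population is regular. It is irregular if, for some $t_1<t_2$,*
$$t_1+\frac{F(t_1)}{f(t_1)}>t_2+\frac{h'(\bar u)}{h'(\underline u)}\,\frac{F(t_2)}{f(t_2)}.$$

Thus uniformly distributed costs are regular. A pool of experts and novices is irregular, whether the two groups are atoms or are separated by a deep enough valley in the density.

## 4 Incentivizing Heterogeneous Annotators with $n$ Inspections

The monitoring method enters the leading constants through
$$\sigma(\theta)=\frac{E'(\eta^*(\theta))}{\sqrt{\mathcal I(\eta^*(\theta))}}.$$
The effort of type $\theta$ is measured with standard error about $\sigma(\theta)/\sqrt n$. Full proofs of all results are in Appendix A.

### 4.1 General contracts

For $y\in\mathcal K$, let
$$s_y(\theta)=\inf_{\tau\ne\theta}\frac{2D_y(\tau,\theta)}{(\tau-\theta)^2},$$
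which measures how strictly the other types avoid the item meant for $\theta$. Define
$$\Gamma=\inf_{y\in\mathcal K}\left\{L(y)+\int\frac{h''(v^*)\,\sigma^4}{4\,s_y^2}\,d\pi\right\}.\tag{4}$$

**Theorem 4.1.** *If the population is regular, then $\mathcal C-\mathcal C_n=\Theta(1/n)$. If it is irregular, then $0<\Gamma<\infty$ and*
$$\mathcal C-\mathcal C_n=(\Gamma+o(1))\,n^{-2/3}.$$

#### Proof Sketch of Theorem 4.1

**Step 1. Curvature limits double deviations.** If the expected utility of pay has curvature $\kappa$, an imitator gains order $1/\kappa$ by adjusting quality. Compensating for this costs the company order $\Lambda/\kappa+1/\kappa^2$.

**Step 2. Curvature requires risk.** A contract with curvature $\kappa$ has variance at least about $\kappa^2/(2n^2\mathcal I^2)$. A Cramér–Rao bound separately gives variance $\Omega(1/n)$.

**Step 3. Balance the costs.** The best $\kappa$ has order $n^{2/3}$ if $\Lambda>0$. If $\Lambda=0$, order $n^{1/2}$ suffices.

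**Step 4. Attain the bound.** In the irregular case we use a downward parabola in $S$, cut off at a wage floor.

### 4.2 Monotone contracts

The parabola penalizes annotators for agreeing more often than their chosen contract anticipates. A company may be unwilling to do this. The next theorem gives the cost of refusing.

**Theorem 4.2.** *If the population is regular, then $\mathcal C-\mathcal C^{\rm mon}_n=\Theta(1/n)$. If it is irregular, then*
$$\mathcal C-\mathcal C_n^{\rm mon}=\frac{\Gamma^{\rm mon}+o(1)}{\sqrt{n\log n}},\qquad\Gamma^{\rm mon}=\int_T\frac{\lambda(t)\,\sigma(t)}{t}\,dt>0.$$

A monotone contract is a sum of threshold bonuses. A threshold $z$ standard deviations below the mean gives about $z\sqrt{n\mathcal I}$ units of curvature per unit of slope. The slope is fixed by the first-order condition, and bounded wages make thresholds beyond $z\approx\sqrt{\log n}$ ineffective. Curvature is therefore capped at order $\sqrt{n\log n}$. The constant is approached by a flat wage with a deduction for each agreement short of a quota.

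### 4.3 Binary and linear contracts

**Theorem 4.3.** *For every population, $\mathcal C-\mathcal C_n^{\rm bin}=\Theta(1/\sqrt{n\log n})$, and threshold bonuses attain this rate. For every irregular population, $\liminf_n(\mathcal C-\mathcal C_n^{\rm lin})>0$.*

Private costs leave the rate of the pass/fail bonus unchanged. In an irregular population, no monotone scheme improves on it by more than a constant factor.

### 4.4 Implications for finite populations and for monitoring

**Corollary 4.4.** *Let $\pi$ put mass $\pi_j>0$ on $\theta_1<\dots<\theta_m$, and suppose the benchmark qualities are distinct. Put $H_j=\sum_{i\le j}\pi_ih'(v^*(\theta_i))$, $\Delta_j=\theta_j-\theta_{j-1}$ and $\sigma_j=\sigma(\theta_j)$. Then*
$$\Gamma=\frac34\sum_{j=2}^m\Big(\pi_j\,h''(v^*(\theta_j))\,H_{j-1}^2\,\Delta_j^4\,\sigma_j^4\Big)^{1/3},\qquad
\Gamma^{\rm mon}=\sum_{j=2}^mH_{j-1}\sigma_j\Big(\Delta_j-\theta_{j-1}\log\frac{\theta_j}{\theta_{j-1}}\Big).$$

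**Corollary 4.5.** *For two monitoring methods with coefficients $c_1>c_2$,*
$$\Gamma(c_1)\le(c_2/c_1)^{4/3}\,\Gamma(c_2),\qquad\Gamma^{\rm mon}(c_1)\le(c_2/c_1)\,\Gamma^{\rm mon}(c_2).$$

So the case made by Liu et al. (2025a) for the more informative monitoring method survives private costs, although their ranking of contracts need not.

## 5 Conclusion

Ironing determines the sample complexity of paying annotators of unknown cost. A gap of $\varepsilon$ requires order $\varepsilon^{-1}$ inspections in a regular population and order $\varepsilon^{-3/2}$ in an irregular one. In the latter, insisting that pay never fall with the score raises the requirement to order $\varepsilon^{-2}/\log(1/\varepsilon)$.

Our lower bounds also apply to a company that posts one contract for everyone, but our upper bounds use menus. The best rate for a single contract remains open, as do the leading constant and the performance of linear contracts in regular populations.

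## References

- Alonso Alvarez, G., Ekren, I., Huang, L. (2026). Principal-agent problems with adverse selection: A stochastic target problem formulation. arXiv:2605.01080.
- Bhattacharyya, A. (1946). On some analogues of the amount of information and their use in statistical estimation. *Sankhyā* 8.
- Caillaud, B., Guesnerie, R., Rey, P. (1992). Noisy observation in adverse selection models. *Review of Economic Studies* 59.
- Castro-Pires, H., Chade, H., Swinkels, J. (2024). Disentangling moral hazard and adverse selection. *American Economic Review* 114.
- Feller, W. (1968). *An Introduction to Probability Theory and Its Applications*, Vol. I, 3rd ed. Wiley.
- Frick, M., Iijima, R., Ishii, Y. (2023). Monitoring with rich data. arXiv:2312.16789.
- Guesnerie, R., Laffont, J.-J. (1984). A complete solution to a class of principal-agent problems with an application to the control of a self-managed firm. *Journal of Public Economics* 25.
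- Guruganesh, G., Schneider, J., Wang, J. (2020). Contracts under moral hazard and adverse selection. arXiv:2010.06742.
- Laffont, J.-J., Tirole, J. (1986). Using cost observation to regulate firms. *Journal of Political Economy* 94.
- Liu, S., Wang, H., Ma, Z., Li, X. (2025a). How humans help LLMs: Assessing and incentivizing human preference annotators. arXiv:2502.06387.
- Liu, S., Cai, Z., Wang, H., Ma, Z., Li, X. (2025b). Incentivizing high-quality human annotations with golden questions. arXiv:2505.19134.
- Mussa, M., Rosen, S. (1978). Monopoly and product quality. *Journal of Economic Theory* 18.
- Myerson, R. (1981). Optimal auction design. *Mathematics of Operations Research* 6.
- Picard, P. (1987). On the design of incentive schemes under moral hazard and adverse selection. *Journal of Public Economics* 33.

## Appendix A. Proofs

Throughout, $C$ and $c_0$ are positive constants that do not depend on $n$ or the type. A quantity is *negligible* if it is uniformly $O(n^{-a})$ for every $a$. We write $B_f(a,b)=f(a)-f(b)-f'(b)(a-b)$ and
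$$q(\tau,\theta)=\frac{(\tau-\theta)^2}2,\qquad d(\tau,\theta)=\int_\theta^\tau\frac{\tau-t}{t}\,dt=\theta-\tau+\tau\log\frac\tau\theta\ \le\ \frac{q(\tau,\theta)}{\underline\theta}.$$

### A.1 Proofs for Section 3

Put $y^*=(v^*-U_0,x^*)\in\mathcal K$ and $H(t)=\int_{[\underline\theta,t]}h'(v^*)\,d\pi$. The function $\lambda$ is the right-continuous distribution function of the signed measure
$$d\lambda=H(t)\,dt+\big(t\,h'(v^*(t))-\nu'(x^*(t))\big)\,d\pi(t).\tag{5}$$

**Lemma A.1.**

*(a) $L\ge0$ on $\mathcal K$, $L(y^*)=0$, $\lambda\ge0$ and $\lambda(\bar\theta)=0$.*

*(b) For $y=(v,x)\in\mathcal K$,*
$$L(y)=H(\bar\theta)W_y(\bar\theta)+\int x\,d\lambda\ \ge\ \int_T\lambda\,|x'|\,dt.$$
*Equality holds if $x$ is absolutely continuous and $W_y(\bar\theta)=0$.*

*(c) If $\lambda(t)>0$, there is $t^+>t$ such that $\pi((t,t^+])>0$ and $L(y)\ge\frac12\lambda(t)\,(x(t)-x(t^+))$ for all $y\in\mathcal K$. In particular, $x^*$ is constant on $[t,t^+]$.*

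*(d) Let $\psi\ge0$ be Lipschitz, and let $\omega\ge0$ be continuous on $T$. Some $y\in\mathcal K$ satisfies*
$$L(y)=\int_T\lambda\,\psi(x^*)\,\omega\,dt,\qquad D_y(\tau,\theta)\ge\psi(x^*(\theta))\int_\theta^\tau(\tau-t)\,\omega(t)\,dt.$$

*Proof.* (a) By monotonicity and Assumption 2.2, $(v^*,x^*)$ stays a positive distance from the boundary of $[\underline u,\bar u]\times[0,E(1)]$. So for small $\epsilon>0$, the pair $(v^*,x^*)+\epsilon y$ is feasible in (2) when $y\in\mathcal K$ or $y=-y^*$. Optimality gives $L\ge0$ on $\mathcal K$ and $L(y^*)=0$.

Next, $\lambda(t)$ is the value of $L$ at $(t,1)\mathbf 1\{\theta\le t\}\in\mathcal K$. For $t=\bar\theta$, the negative of this pair also lies in $\mathcal K$.

(b) The identity follows from (3), (5) and Fubini's theorem. For $a\in[x(\bar\theta),x(\underline\theta))$, the set $\{x>a\}$ is $[\underline\theta,t_a]$ or $[\underline\theta,t_a)$ for some $t_a$. Let $\lambda_a\ge0$ be its $d\lambda$-measure, which is $\lambda(t_a)$ or $\lambda(t_a-)$ respectively. Since $d\lambda$ has total mass zero,
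$$\int x\,d\lambda=\int_{x(\bar\theta)}^{x(\underline\theta)}\lambda_a\,da.\tag{6}$$
The map $a\mapsto t_a$ sends Lebesgue measure to the Stieltjes measure $|dx|\ge|x'|\,dt$, and $\lambda$ has only countably many jumps. This gives the inequality and the equality case.

(c) Let $t^+=\inf\{t'>t:\lambda(t')\le\lambda(t)/2\}$. Right-continuity gives $t^+>t$ and $\lambda(t^+)<\lambda(t)$, so (5) forces $\pi((t,t^+])>0$. For $a\in[x(t^+),x(t))$, the set $\{x>a\}$ contains $t$ but not $t^+$, so $\lambda_a\ge\lambda(t)/2$. Now apply (6). The last claim is the case $y=y^*$.

(d) Define $\hat y\in\mathcal K$ by $\hat x(\theta)=\int_\theta^{\bar\theta}\psi(x^*)\,\omega\,dt$, formula (3) and $W_{\hat y}(\bar\theta)=0$. By (b), $L(\hat y)$ has the stated value. Also
$$D_{\hat y}(\tau,\theta)=\int_\theta^\tau(\tau-t)\,\psi(x^*(t))\,\omega(t)\,dt.$$
Replacing $x^*(t)$ by $x^*(\theta)$ changes this integral by at most $C\int_\theta^\tau(x^*(\theta)-x^*(t))\,dt=CD_{y^*}(\tau,\theta)$. Take $y=\hat y+Cy^*$. ∎

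Taking $\psi=\omega=1$ in (d), we fix $y^0\in\mathcal K$ with $L(y^0)=\Lambda$ and $D_{y^0}\ge q$.

#### A.1.1 Proof of Proposition 3.2

By Lemma A.1(a) and right-continuity, $\lambda\ge0$, and $\Lambda=0$ if and only if $\lambda\equiv0$.

(a) The relaxed problem is concave, and the identity in Lemma A.1(b) uses only (3). If $\lambda\equiv0$, then $L(v-U_0,x)\ge0=L(y^*)$ for every feasible point of the relaxed problem, so $(v^*,x^*)$ is optimal. Conversely, optimality gives $\int x\,d\lambda=0$ for every bounded measurable $x$.

(b) On an open interval without mass, $\lambda'=H>0$.

(c) Here $\lambda$ is continuous and vanishes at both ends of $T$. Let $f$ be nonincreasing, and suppose there is a maximal open interval on which $\lambda>0$. By (6) applied to $y^*$, both $x^*$ and $v^*$ are constant there. Then
$$\lambda'/f=H/f+t\,h'(v^*)-\nu'(x^*)$$
is strictly increasing on the interval. So $\lambda$ cannot rise from zero and return to zero, a contradiction.

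If $\lambda\equiv0$, then (5) gives, almost everywhere,
$$t+\frac{H(t)}{h'(v^*(t))f(t)}=\frac{\nu'(x^*(t))}{h'(v^*(t))}.$$
The right side is nondecreasing, and $F\le H/h'(v^*)\le F\,h'(\bar u)/h'(\underline u)$. By continuity of $F/f$, the inequality in (c) is then impossible. ∎

### A.2 Proofs for Section 4

Lemmas A.3–A.5, used below, are proved in Section A.3. At a reference quality $\eta_0\in(0,1)$, write $p_0=p(\eta_0)$, $\mathcal I=\mathcal I(\eta_0)$ and
$$\xi_i=\frac c2\,\frac{A_i-p_0}{p_0(1-p_0)},\qquad X=\frac{\sum_i\xi_i}{n\mathcal I}=\frac{2S/n-1}{c}-\eta_0,\qquad Y=\sum_{i\ne j}\xi_i\xi_j.$$
Then $\mathbb E_{\eta_0+\zeta}\,\xi_i=\mathcal I\zeta$ and $\mathbb E_{\eta_0}\xi_i^2=\mathcal I$. With $S_m\sim\mathrm{Binomial}(m,p(\eta))$,
$$g_u'(\eta_0)=\mathbb E_{\eta_0}\Big[u\sum_i\xi_i\Big],\qquad g_u'(\eta)=\frac{nc}2\,\mathbb E_\eta[u(S_{n-1}+1)-u(S_{n-1})].\tag{7}$$

We also use the de Moivre–Laplace estimates (Feller, 1968, Ch. VII). Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Suppose $m=n-O(1)$ and $j=np-z\sqrt{np(1-p)}+O(1)$. Uniformly for $p$ in a compact subset of $(0,1)$ and $0\le z\le C\sqrt{\log n}$,
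$$\mathbb P(S_m=j)\sim\frac{\varphi(z)}{\sqrt{np(1-p)}},\qquad\mathbb P(S_m\le j)\sim\Phi(-z).\tag{8}$$

#### A.2.1 Common steps

**Lower bounds.** Given a feasible menu, put $g_\theta=g_{u_\theta}$, $v(\theta)=g_\theta(\eta_\theta)$, $x(\theta)=E(\eta_\theta)$ and $y_n=(v-U_0,x)\in\mathcal K$. The risk premium
$$R(\theta)=\mathbb E_{\eta_\theta}B_h(u_\theta,v(\theta))$$
lies between two constant multiples of $\operatorname{Var}u_\theta$. Since $L(y^*)=0$, the menu falls short of $\mathcal C$ by exactly
$$\mathrm{gap}=L(y_n)+\int R\,d\pi+\int\big[B_h(v,v^*)+B_{-\nu}(x,x^*)\big]\,d\pi.\tag{9}$$
All three terms are nonnegative. To prove the lower bounds, it suffices to consider sequences of menus whose gap tends to zero.

**Lemma A.2.** *Along such a sequence, there are sets $T_n$ with $\pi(T_n)\to1$ on which $v-v^*$, $\eta_\theta-\eta^*(\theta)$ and $R$ tend to zero uniformly. Moreover, $\eta_t\to\eta^*(t)$ for every $t$ with $\lambda(t)>0$.*

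*Proof.* By (9) and strict convexity, the three quantities tend to zero in $\pi$-probability, which gives $T_n$. If $\lambda(t)>0$, pick $\theta_n\in T_n\cap(t,t^+]$ for large $n$. Lemma A.1(c) gives $x^*(\theta_n)=x^*(t)$ and $0\le x(t)-x(\theta_n)\le2L(y_n)/\lambda(t)\to0$. ∎

When $\eta_\theta$ is interior, $g_\theta'(\eta_\theta)=\theta E'(\eta_\theta)$. For $\kappa>0$, let type $\tau$ take the contract $u_\theta$ and move quality from $\eta_\theta$ by $(\theta-\tau)E'(\eta_\theta)/\kappa$. If this segment lies in $[0,1]$ and $(\tau E-g_\theta)''\le\kappa$ on it, then (1) and Taylor's theorem give
$$D_{y_n}(\tau,\theta)\ge\frac{E'(\eta_\theta)^2}{\kappa}\,q(\tau,\theta).\tag{10}$$
Where $x$ is differentiable, $D_{y_n}(\tau,\theta)/q(\tau,\theta)\to|x'(\theta)|$ as $\tau\to\theta$. At such points,
$$|x'(\theta)|\ge E'(\eta_\theta)^2/\kappa\qquad\text{for every positive }\kappa>\theta E''(\eta_\theta)-g_\theta''(\eta_\theta).\tag{11}$$

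**Upper bounds.** Fix $y\in\mathcal K$ and let $\epsilon=\epsilon_n\downarrow0$. The allocation $(v^*,x^*)+\epsilon y$ gives each type $\theta$ a *target* quality $\eta_0$ and utility of pay $v_0$. Targets converge uniformly to the benchmark, so $(\eta_0,v_0)$ stays in a compact subset of $(0,1)\times(U_0,\bar u)$.

Suppose each type receives a contract whose mean $g$ satisfies $g(\eta_0)=v_0$ and
$$g(\eta)-\tau E(\eta)\le\max\{U_0,\ v_0-\tau E(\eta_0)+\ell(\tau)\}\qquad\text{for all }\tau,\eta,\tag{12}$$
where $\ell(\tau)\le\epsilon D_y(\tau,\theta)$. The right side is at most the rent of type $\tau$ under the target allocation. So the menu is feasible, and (9) gives
$$\mathrm{gap}=\epsilon L(y)+\int R\,d\pi+O(\epsilon^2).\tag{13}$$
All the constructions below are measurable in $\theta$. We fix a floor $u_-\in(\underline u,U_0)$.

#### A.2.2 Proof of Theorem 4.1

**Regular populations.** On $T_n$, (7) and Cauchy–Schwarz give $c_0\le g_\theta'(\eta_\theta)\le C\sqrt{nR}$. So the gap is $\Omega(1/n)$. The matching upper bound is proved with monotone contracts in Section A.2.3.

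From now on, let $\Lambda>0$ and $\epsilon=n^{-2/3}$.

**The constant is positive and finite.** The choice $y=y^0$ shows $\Gamma<\infty$. Take $t$ with $\lambda(t)>0$, and $t_1\in(t,t^+]$ with $\pi([t_1,t^+])>0$. For $y\in\mathcal K$ and $\theta\in[t_1,t^+]$, Lemma A.1(c) gives
$$s_y(\theta)\le\frac{D_y(t,\theta)}{q(t,\theta)}\le\frac{2(x(t)-x(t^+))}{t_1-t}\le CL(y).$$
Hence $\Gamma\ge\inf_{a>0}(a+c_0/a^2)>0$.

**Lower bound.** Fix $\delta>0$. For $\theta\in T_n$, put
$$\kappa_\theta=2n\,\mathcal I(\eta^*(\theta))\sqrt{\frac{R(\theta)+\delta\epsilon}{h''(v^*(\theta))}}\ \ge\ c_0\sqrt\delta\,n^{2/3}.$$
By Lemma A.3, $(\tau E-g_\theta)''\le(1+o(1))\kappa_\theta$ within distance $n^{-3/5}$ of $\eta_\theta$, uniformly in $\tau\in T$ and $\theta\in T_n$. The move used in (10) has length $O(n^{-2/3})$, so it stays in this window.

Let $y=y_n/\epsilon+\delta y^0$. Then $s_y\ge\delta$ everywhere, and on $T_n$, (10) gives $s_y\ge(1-o(1))E'(\eta^*)^2/(\epsilon\kappa_\theta)$. As $\epsilon^3n^2=1$, it follows that on $T_n$
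$$\frac{h''(v^*)\sigma^4}{4s_y^2}\le(1+o(1))\Big(\frac R\epsilon+\delta\Big).$$
Using this $y$ in (4),
$$\Gamma\le\frac{L(y_n)}\epsilon+\delta\Lambda+(1+o(1))\Big(\frac1\epsilon\int R\,d\pi+\delta\Big)+\frac{C\,\pi(T\setminus T_n)}{\delta^2}.$$
By (9), $\liminf\mathrm{gap}/\epsilon\ge\Gamma-\delta(\Lambda+1)$. Let $\delta\to0$.

**Upper bound.** Take $y$ nearly optimal in (4). Adding $\delta y^0$ raises the objective by at most $\delta\Lambda$, so we may assume $s_y\ge\delta$. Also $s_y$ is bounded above, as one sees by taking $\tau$ to be the endpoint of $T$ farther from $\theta$.

For each target, set $\kappa=E'(\eta_0)^2/(\epsilon s_y(\theta))=\Theta(n^{2/3})$ and
$$\tilde u=v_0+\theta E'(\eta_0)X-\frac\kappa2\,\frac{Y}{n(n-1)\mathcal I^2}.$$
Its mean at $\eta_0+\zeta$ is exactly $v_0+\theta E'(\eta_0)\zeta-\kappa\zeta^2/2$. Its variance at $\eta_0$ is $\kappa^2/(2n(n-1)\mathcal I^2)+O(1/n)$. Since $Y=(\sum\xi_i)^2-\sum\xi_i^2$,
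$$\tilde u=v_0+\theta E'(\eta_0)X-\frac{\kappa n}{2(n-1)}X^2+O(\kappa/n).$$

With $r=n^{-2/5}$ we have $\kappa r^2\to0$, $\kappa r\to\infty$ and $nr^2\to\infty$. So the hypotheses of Lemma A.4 hold. The lemma yields a contract satisfying (12) with
$$\ell(\tau)\le\frac{E'(\eta_0)^2}{\kappa}\,q(\tau,\theta)\le\epsilon D_y(\tau,\theta),\qquad R\le(1+o(1))\,\epsilon\,\frac{h''(v^*)\sigma^4}{4s_y^2}.$$
Now (13) gives $\limsup(\mathcal C-\mathcal C_n)/\epsilon\le\Gamma$. ∎

#### A.2.3 Proof of Theorem 4.2

**Lower bound.** The bound $\Omega(1/n)$ was proved above for all contracts. For the irregular case, let $u$ be monotone and let $\eta$ lie in a compact subset of $(0,1)$. Put $p=p(\eta)$ and
$$b_j=\mathbb P_\eta(S_{n-1}=j),\qquad z_j=\frac{(n-1)p-j}{\sqrt{(n-1)p(1-p)}},\qquad a_j=u(j+1)-u(j)\ge0.$$
By (7),
$$g_u'=\frac{nc}2\sum_ja_jb_j,\qquad-g_u''=\frac{nc}2\sqrt{(n-1)\mathcal I(\eta)}\,\sum_ja_jb_jz_j.$$

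Fix $\delta\in(0,1/4)$. If $z_j>(1+\delta)\sqrt{\log n}$, then $b_jz_j=O(n^{-1-\delta}\sqrt{\log n})$. This follows from (8) up to a large multiple of $\sqrt{\log n}$, and from Hoeffding's inequality beyond it. Since $\sum_ja_j\le\bar u-\underline u$,
$$-g_u''(\eta)\le(1+\delta)\sqrt{\mathcal I(\eta)\,n\log n}\;g_u'(\eta)+o(\sqrt n).$$

Apply this to $u_t$ at $\eta_t$, where $g_t'(\eta_t)=tE'(\eta_t)$. By (11) and Lemma A.2, for almost every $t$ with $\lambda(t)>0$,
$$\liminf_n\sqrt{n\log n}\,|x'(t)|\ge\frac{\sigma(t)}{(1+\delta)\,t}.$$
Combine (9), Lemma A.1(b) and Fatou's lemma, and let $\delta\to0$. This gives $\liminf\sqrt{n\log n}\cdot\mathrm{gap}\ge\Gamma^{\rm mon}$.

**A quota contract.** Let $z_*\le z\le\sqrt{\log n}$, where $z_*$ is a large constant. For each target, put
$$k=\big\lfloor np_0-z\sqrt{np_0(1-p_0)}\big\rfloor,\qquad Q(\eta)=\mathbb P_\eta(S_{n-1}\le k-1),\qquad Q_0=Q(\eta_0)\sim\Phi(-z),$$
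$$\tilde u=v_0+b\big[\mathbb E_{\eta_0}(k-S)_+-(k-S)_+\big],\qquad b=\frac{2\theta E'(\eta_0)}{nc\,Q_0}.$$
By (7), its mean satisfies $\tilde g'=\theta E'(\eta_0)\,Q/Q_0$. So $\tilde g$ is increasing and concave.

As a function of $p$, $Q$ is the survival function of a Beta distribution with a log-concave density. Hence $-Q'/Q$ is nondecreasing. Let $\beta$ be its value at $\eta_0-(n\mathcal I)^{-1/2}$. We have $-Q'=\frac c2(n-1)\mathbb P(S_{n-2}=k-1)$, so (8) and the inequality $\varphi(a)\ge a\,\Phi(-a)$ give
$$\beta\ge(1-o(1))(z-1)\sqrt{n\mathcal I}.$$
By Lemma A.5, the function $\ell$ of Lemma A.4 satisfies
$$\ell(\tau)\le(1+o(1))\,\frac{\sigma(\theta)\,d(\tau,\theta)}{(z-1)\sqrt n}.\tag{14}$$

For $1\le i\le k$, we have $\mathbb P_{\eta_0}(S=i-1)/\mathbb P_{\eta_0}(S=i)\le k/(np_0)\le1-c_0/\sqrt n$. Therefore
$$\mathbb P_{\eta_0}(S\le k-1-j)\le(1-c_0/\sqrt n)^j\,Q_0\qquad(j\ge0).$$
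The first two moments of $(k-S)_+$ are thus $O(\sqrt n\,Q_0)$ and $O(nQ_0)$, and
$$\max\tilde u=v_0+O(n^{-1/2}),\qquad\operatorname{Var}\tilde u=O\big(1/(nQ_0)\big).\tag{15}$$

Lemma A.4 applies to any $r=n^{-\rho}$ with $\rho\in(0,1/2)$ and $r/Q_0\to0$. Indeed, (i) and (ii) follow from (15) and $bnr\to0$. For (iii), on $\{X\le-r/4\}$ we have $b(k-S)=(1-o(1))\,\theta E'(\eta_0)|X|/Q_0$, and $Q_0$ is as small as needed once $z_*$ is large.

**Upper bound, regular case.** Take $z=z_*$, $\rho=2/5$, $y=y^0$ and $\epsilon=C/\sqrt n$ with $C$ large. By (14), $\ell\le\epsilon q\le\epsilon D_y$. By (13) and (15), the gap is $\epsilon\Lambda+O(1/n)=O(1/n)$.

**Upper bound, irregular case.** Since $\sigma$ is a Lipschitz function of $x^*$, Lemma A.1(d) with $\omega(t)=1/t$ gives $y\in\mathcal K$ with
$$L(y)=\Gamma^{\rm mon},\qquad D_y(\tau,\theta)\ge\sigma(\theta)\,d(\tau,\theta).$$
Fix $0<\alpha<\rho<1/2$. Take $z=\sqrt{2\alpha\log n}$, so that $Q_0=n^{-\alpha+o(1)}$, and take $\epsilon=1/(2\alpha\sqrt{n\log n})$.

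As $2\alpha<\sqrt{2\alpha}$, (14) gives $\ell\le\epsilon D_y$ for large $n$. By (15), $R\le n^{\alpha-1+o(1)}=o(\epsilon)$. So the gap is $(\Gamma^{\rm mon}+o(1))\epsilon$. Let $\alpha\uparrow1/2$. ∎

#### A.2.4 Proof of Theorem 4.3

**Binary contracts, lower bound.** Let $\theta\in T_n$. Deviating to $\eta=0$ is unprofitable, so the two values of $u_\theta$ differ by at least $\theta E(\eta_\theta)\ge c_0$. Let $P\le1/2$ be the probability of the rarer value.

By Hoeffding's inequality, $|\sum\xi_i|\le C\sqrt{n\log n}$ outside an event of probability at most $n^{-2}$. So (7) gives
$$c_0\le g_\theta'(\eta_\theta)\le C\big(P\sqrt{n\log n}+1/n\big).$$
Hence $R=\Omega(P)=\Omega(1/\sqrt{n\log n})$ on $T_n$.

**Binary contracts, upper bound.** Take $y=y^0$ and $\epsilon=C/\sqrt{n\log n}$. For each target, define $z>0$ by
$$(v_0-u_-)\sqrt{n\mathcal I}\,\varphi(z)=\theta E'(\eta_0),$$
so that $z\sim\sqrt{\log n}$. Define $k$ as in Section A.2.3. Let $u=a+b\,\mathbf 1\{S\ge k\}$, with $a$ and $b$ chosen so that $g(\eta_0)=v_0$ and $g'(\eta_0)=\theta E'(\eta_0)$.

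By (7) and (8), $b=v_0-u_-+o(1)$ and $\mathbb P_{\eta_0}(S<k)=O(1/\sqrt{n\log n})$. Thus $a=u_-+o(1)$, both wages are admissible, and $R=O(1/\sqrt{n\log n})$.

The ratio
$$-\frac{g''}{g'}=\frac c2\Big(\frac{n-k}{1-p}-\frac{k-1}{p}\Big)$$
increases in $\eta$. It vanishes at the point $\eta_1$ where $p(\eta_1)=(k-1)/(n-1)$, and it equals $(1+o(1))\sqrt{\mathcal I\,n\log n}$ at $\eta_0-(n\mathcal I)^{-1/2}$. We check (12) on three ranges.

- For $\eta\ge\eta_1$, Lemma A.5 and convexity of $E$ give (12) with $\ell=\epsilon q$, provided $C$ is large.
- For $\eta_0-n^{-2/5}\le\eta<\eta_1$, the bonus probability is at most $1/2+o(1)$. The utility of pay falls by a constant, while the saving in effort is $o(1)$.
- For $\eta<\eta_0-n^{-2/5}$, Hoeffding's inequality gives $g(\eta)=u_-+o(1)<U_0$.

Now (13) gives the bound.

**Linear contracts.** If $u(S)=G(a+bS/n)$, then $|b|\le\bar w-\underline w$, so the second differences of $u$ are $O(n^{-2})$. Applying (7) twice gives $|g_u''|\le C$.

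Suppose the gap tends to zero along a subsequence. By (11) and Lemma A.2, $\liminf|x'(t)|\ge c_0$ for almost every $t$ with $\lambda(t)>0$. Lemma A.1(b) and Fatou's lemma give $\liminf L(y_n)\ge c_0\Lambda>0$, which contradicts (9). ∎

#### A.2.5 Proofs of Corollaries 4.4 and 4.5

For Corollary 4.4, Lemma A.1(c) and distinctness of the qualities force $\lambda(\theta_j)=0$ for all $j$. So on $(\theta_{j-1},\theta_j)$ we have $\lambda(t)=H_{j-1}(t-\theta_{j-1})$, and the same lemma gives $x^*(t)=x^*(\theta_j)$. Integration yields $\Gamma^{\rm mon}$.

By Lemma A.1(b), every $y\in\mathcal K$ satisfies
$$L(y)\ge\int x\,d\lambda=\sum_{j\ge2}H_{j-1}D_y(\theta_{j-1},\theta_j)\ge\frac12\sum_{j\ge2}H_{j-1}\Delta_j^2\,s_y(\theta_j).$$
Conversely, given $s_1,\dots,s_m>0$, apply Lemma A.1(d) with $\omega=1$ and $\psi(x^*(\theta_j))=s_j$. This gives $s_y(\theta_j)\ge s_j$ and $L(y)=\frac12\sum_{j\ge2}H_{j-1}\Delta_j^2s_j$. So (4) separates over $j$. Let $s_1\to\infty$, and use $\min_{s>0}(As+B/s^2)=\frac32(2A^2B)^{1/3}$ for the other terms.

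For Corollary 4.5, put $\gamma=c_2/c_1$. The benchmark does not depend on $c$, and $\sigma_{c_1}\le\gamma\,\sigma_{c_2}$ pointwise. This gives the second inequality. Replacing $y$ by $\gamma^{4/3}y$ in (4) gives the first. ∎

### A.3 Technical Lemmas

**Lemma A.3 (Curvature requires risk).** *Let $\eta_0$ lie in a compact subset of $(0,1)$, and let the contract $u$ have mean $v$ and risk premium $R$ at $\eta_0$. Uniformly as $n\to\infty$ and $R\to0$,*
$$\sup_{|\zeta|\le n^{-3/5}}|g_u''(\eta_0+\zeta)|\le(2+o(1))\,n\mathcal I\sqrt{R/h''(v)}.$$

*Proof.* Expectations and norms are taken at $\eta_0$. The likelihood ratio of $\eta_0+\zeta$ to $\eta_0$ is
$$\prod_i(1+\zeta\xi_i)=\sum_j\zeta^je_j,$$
where $e_j$ is the $j$th elementary symmetric polynomial in the $\xi_i$. These polynomials are orthogonal, with $\|e_j\|_2^2=\binom nj\mathcal I^j$. So the second derivative of the ratio is $2e_2=Y$ plus a remainder of squared norm $O(n^3\zeta^2)=o(n^2)$. Since $\|u-v\|_2\le C\sqrt R$,
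$$g_u''(\eta_0+\zeta)=\mathbb E[(u-v)Y]+o(n\sqrt R).$$

We have $\|Y\|_2\le\sqrt2\,n\mathcal I$. Also $\|Y\|_4=O(n)$, because the $\xi_i$ are independent, centered and bounded. The event $\{|u-v|>R^{1/4}\}$ has probability $O(\sqrt R)$. By Hölder's inequality, it contributes $O(n\sqrt R\,R^{1/8})$ to the expectation.

On the complement, uniform continuity of $h''$ gives $(u-v)^2\le(2+o(1))B_h(u,v)/h''(v)$. Cauchy–Schwarz completes the proof. ∎

**Lemma A.4 (Imposing the wage floor).** *Let $r=n^{-\rho}$ with $\rho\in(0,1/2)$, and let $M=4\bar\theta E'(1)$. For each target, let $\tilde u$ be a real function of $S$, bounded by a fixed power of $n$, whose mean $\tilde g$ satisfies $\tilde g(\eta_0)=v_0$. Suppose that, uniformly over targets,*

*(i) $\tilde u=v_0+o(1)$ on $\{|X|\le r\}$;*

*(ii) $\tilde u\le v_0+o(r)$ on $\{X\ge r/4\}$;*

*(iii) $\tilde u\le v_0+MX$ on $\{X\le-r/4\}$.*

*Then, for large $n$, there is a contract $u$ with $g(\eta_0)=v_0$ that satisfies (12) with*
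$$\ell(\tau)=\max_{\eta\in[0,1]}\big\{\tilde g(\eta)-v_0-\tau E'(\eta_0)(\eta-\eta_0)\big\}\ \ge0.$$
*It is monotone if $\tilde u$ is, and $R\le(\frac12+o(1))\,h''(v_0)\operatorname{Var}_{\eta_0}\tilde u+n^{-2}$.*

*Proof.* Put $\chi=(u_--\tilde u)_+$, which vanishes on $\{|X|\le r\}$ by (i). By Hoeffding's inequality, the event $|X-\zeta|>r/4$ has negligible probability under $\eta_0+\zeta$. Near $\eta_0$, the first two derivatives of each binomial probability are at most $O(n^2)$ times that probability. So $g_\chi$, $g_\chi'$ and $g_\chi''$ are negligible at $\eta_0+\zeta$ for $|\zeta|\le r/2$. Define
$$u=\tilde u+\chi-g_\chi(\eta_0)-g_\chi'(\eta_0)X.$$

Then $g(\eta_0)=v_0$. The function $u$ differs negligibly from $\max(\tilde u,u_-)$, so by (i)–(iii) it takes values in $[\underline u,\bar u]$. If $\tilde u$ is nondecreasing, then $g_\chi'(\eta_0)\le0$ by (7), so $u$ is nondecreasing. The bound on $R$ follows from (i) and continuity of $h''$, since $\{|X|>r\}$ has negligible probability at $\eta_0$.

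It remains to check (12) at $\eta=\eta_0+\zeta$.

- If $|\zeta|\le r/2$, then $g-\tilde g$ is at most a negligible multiple of $\zeta^2$. This is absorbed by $E(\eta)\ge E(\eta_0)+E'(\eta_0)\zeta+c_0\zeta^2$.
- If $\zeta>r/2$, then (ii) gives $g(\eta)\le v_0+o(r)$, while the cost of effort rises by at least $c_0r$.
- If $\zeta<-r/2$, then $X\le\zeta/2$ outside an event of negligible probability. By (iii), $g(\eta)\le\max\{u_-,\,v_0-M|\zeta|/2\}$ up to a negligible term. Here $u_-<U_0$, and the saving in effort is at most $M|\zeta|/4$. ∎

**Lemma A.5 (Exponentially decaying slope).** *Put $\eta_-=\eta_0-(n\mathcal I)^{-1/2}$. Let $g$ be smooth, nondecreasing and concave on $[\eta_1,1]$, where $\eta_1\le\eta_-$, with $g'(\eta_0)=\theta E'(\eta_0)$. Suppose $-g''\ge\beta g'$ on $[\eta_-,1]$ for some $\beta\ge\sqrt{n\mathcal I}\log(\bar\theta/\underline\theta)$. Then, for all $\tau\in T$ and $\eta\in[\eta_1,1]$,*
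$$g(\eta)-g(\eta_0)-\tau E'(\eta_0)(\eta-\eta_0)\le\frac{E'(\eta_0)}\beta\,d(\tau,\theta).$$

*Proof.* The function $e^{\beta\eta}g'(\eta)$ is nonincreasing on $[\eta_-,1]$. In particular, $g'(\eta_-)\ge\bar\theta E'(\eta_0)$, so by concavity the left side is maximized on $[\eta_-,1]$.

On that interval, integration gives
$$g(\eta_0+\zeta)-g(\eta_0)\le\theta E'(\eta_0)\,\frac{1-e^{-\beta\zeta}}\beta$$
for either sign of $\zeta$. The maximum of $\theta(1-e^{-\beta\zeta})/\beta-\tau\zeta$ over real $\zeta$ is attained at $e^{-\beta\zeta}=\tau/\theta$ and equals $d(\tau,\theta)/\beta$. ∎
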